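# A SHORT CONVERGENCE PROOF FOR A SUBSPACE METHOD ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of Wei's convergence theorems (Pac. J. Optim. 15 (2019) 279–294) for the Riemannian version of Yuan and Stoer's subspace method. As in Wei's work, the pullbacks of the objective are uniformly convex on a sublevel set and the vector transports are isometric. One completion of the square bounds the angle between the search direction and the negative gradient for both choices of the model parameter. The linear rates also need two line segments per iteration to stay in the sublevel set. The original proof uses the same property, and examples show that linear convergence of the function values can fail if either segment is left out.

**Key words:** *subspace method, Riemannian manifold, angle condition, linear convergence*

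**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

Many line search methods have been carried from Euclidean spaces to Riemannian manifolds by means of retractions and vector transports, see, for instance, [1, 8]. For large problems, an attractive one is the method of Yuan and Stoer [10], which minimizes a quadratic model on the plane spanned by the gradient and the previous step. The model has one free parameter $\rho_k$, for which they proposed two formulas. Wei [9] extended the method to manifolds and proved global convergence for one formula [9, Theorem 4.3] and linear convergence for the other [9, Theorems 4.5 and 4.6]. The first proof is a long chain of order estimates. The second uses bounds on a BFGS operator, a further auxiliary BFGS update and a trace–determinant potential.

Related methods are studied in [2, 3, 4, 11]. The closest recent work is that of Lapucci et al. [3] and, on manifolds, Leggio and Scuppa [4]. They obtain sufficient descent and a bound $\|p_k\|\le C\|g_k\|$ on the direction in terms of the gradient, either from eigenvalue conditions on the model or from restarts.

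In this paper, we estimate only the angle between $p_k$ and $-g_k$. The known descent inequality $-\langle g_{k+1},p_{k+1}\rangle\ge\|g_{k+1}\|^4/\rho_k$ (see [2], [9, (4.2)], [11, Lemma 4.1]) is an identity with one square dropped. Our observation is that this square controls the component of $p_{k+1}$ orthogonal to $g_{k+1}$. Keeping it settles both formulas at once, with no quasi-Newton operator and no estimate of its eigenvalues, trace or determinant.

The other ingredients are known. They are Zoutendijk's estimate [5, Theorem 3.2], the averaged Hessian [8], Polyak's inequality [6], a recursion in the spirit of [9, (4.16)], and the passage from function values to distances in [9, Theorem 4.6]. We prove each of them where it is used.

We obtain the global convergence theorem of [9] under fewer hypotheses, and the two linear convergence theorems for both formulas, with explicit constants. For the latter we state as Assumption C a property that [9] uses in its proofs but does not list. Without it, [9, Theorem 4.5] is false.

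Section 2 fixes the notation and section 3 recalls the method. Section 4 contains the whole convergence proof. Section 5, which the proof does not use, gives two examples concerning Assumption C.

## 2 Notations, Definitions and Preliminary Results

Let $\mathcal M$ be a Riemannian manifold and $f:\mathcal M\to\mathbb R$. Let $R$ be a retraction, that is, a smooth map $T\mathcal M\to\mathcal M$ whose restrictions $R_x$ to $T_x\mathcal M$ satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. We consider iterations
$$x_{k+1}=R_{x_k}(\hat s_k),\qquad \hat s_k=\alpha_kp_k,\qquad \alpha_k>0,$$
and write
$$g_k=\operatorname{grad}f(x_k),\qquad h_k=f\circ R_{x_k},\qquad S_k=\{v\in T_{x_k}\mathcal M: h_k(v)\le f(x_0)\},\qquad f^*=\inf f.$$
The angle between $p_k$ and $-g_k$ is denoted by $\theta_k$. Thus $p_k\neq0$ is a descent direction exactly when $\theta_k<\pi/2$.

**Definition 2.1** ([8, 9])**.** The pullbacks $h_k$ are uniformly convex on the $f(x_0)$-sublevel set if there are constants $0<m<M$ such that, for all $k$,
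$$m\|u\|^2\le \mathrm D^2h_k(v)(u,u)\le M\|u\|^2,\qquad \forall\,v\in S_k,\ u\in T_{x_k}\mathcal M. \tag{2.1}$$
We put $\kappa=M/m$.

**Definition 2.2** ([1, Chapter 8])**.** The vector transport at step $k$ is $\mathcal T_k=\mathrm DR_{x_k}(\hat s_k):T_{x_k}\mathcal M\to T_{x_{k+1}}\mathcal M$. We set
$$s_k=\mathcal T_k\hat s_k,\qquad y_k=g_{k+1}-\mathcal T_kg_k.$$

The chain rule gives $\nabla h_k(0)=g_k$ and $\nabla h_k(\hat s_k)=\mathcal T_k^*g_{k+1}$. If $\mathcal T_k$ is an isometry, then $\mathcal T_k^*=\mathcal T_k^{-1}$, and so
$$\|s_k\|=\|\hat s_k\|,\qquad y_k=\mathcal T_k\big(\nabla h_k(\hat s_k)-\nabla h_k(0)\big). \tag{2.2}$$

### 2.1 Wolfe conditions

Fix $0<b_1<b_2<1$ and put
$$d_k=-\langle g_k,\hat s_k\rangle=\|g_k\|\|\hat s_k\|\cos\theta_k. \tag{2.3}$$

**Definition 2.3.** The step length $\alpha_k$ satisfies the Wolfe conditions if
$$f(x_k)-f(x_{k+1})\ge b_1d_k,\qquad \langle g_{k+1},s_k\rangle\ge-b_2d_k. \tag{2.4}$$

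The strong Wolfe steps used in [9] satisfy (2.4). We do not need the restriction $\alpha_k\le1$ made there.

## 3 Subspace Method on Riemannian Manifolds

Suppose that $\langle y_k,s_k\rangle>0$, as Lemma 4.2 will confirm. If $g_{k+1}$ and $s_k$ are collinear, the method of [9, 10] takes
$$p_{k+1}=-\frac{\langle g_{k+1},s_k\rangle}{\langle y_k,s_k\rangle}s_k=-\frac{\|s_k\|^2}{\langle y_k,s_k\rangle}g_{k+1}. \tag{3.1}$$
Otherwise it takes the minimizer $p_{k+1}=\mu g_{k+1}+\nu s_k$ of the quadratic model, which is determined by
$$\begin{pmatrix}\rho_k&\langle g_{k+1},y_k\rangle\\ \langle g_{k+1},y_k\rangle&\langle y_k,s_k\rangle\end{pmatrix}\begin{pmatrix}\mu\\ \nu\end{pmatrix}=-\begin{pmatrix}\|g_{k+1}\|^2\\ \langle g_{k+1},s_k\rangle\end{pmatrix}. \tag{3.2}$$
The parameter $\rho_k$ is required to satisfy
$$\Delta_k:=\rho_k\langle y_k,s_k\rangle-\langle g_{k+1},y_k\rangle^2>0. \tag{3.3}$$
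Yuan and Stoer's two formulas, numbered (3.8) and (3.10) in [9], are
$$\rho_k=\frac{\langle y_k,s_k\rangle}{\|s_k\|^2}\Big(\|g_{k+1}\|^2-\frac{\langle g_{k+1},s_k\rangle^2}{\|s_k\|^2}\Big)+\frac{\langle g_{k+1},y_k\rangle^2}{\langle y_k,s_k\rangle} \tag{3.4}$$
and
$$\rho_k=2\,\frac{\langle g_{k+1},y_k\rangle^2}{\langle y_k,s_k\rangle}. \tag{3.5}$$
The first always satisfies (3.3). The second does so when $\langle g_{k+1},y_k\rangle\ne0$.

---

**Algorithm** ([9])

**Step 1:** Given $x_0$, set $k=0$ and $p_0=-g_0$.

**Step 2:** Find $\alpha_k$ satisfying (2.4) and set $x_{k+1}=R_{x_k}(\alpha_kp_k)$. Stop if $g_{k+1}=0$.

**Step 3:** If $g_{k+1}$ and $s_k$ are collinear, use (3.1). Otherwise take $\rho_k$ from (3.4) or (3.5), subject to (3.3), and obtain $p_{k+1}$ from (3.2).

**Step 4:** Increase $k$ by one and return to Step 2.

---

We consider infinite runs, so that $g_k\ne0$ for all $k$. For a run that stops, the one-step estimates below hold up to the last step.

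## 4 Convergence Analysis

Throughout this section we assume (2.1) and the two standing assumptions of [9].

**Assumption A:** $f$ is of class $C^2$ and $f^*>-\infty$.

**Assumption B:** Every $\mathcal T_k$ is an isometry.

The first lemma is the only place where the form of the search direction enters.

**Lemma 4.1.** *Suppose that $\langle y_k,s_k\rangle>0$, and let*
$$\beta_k=\frac{\langle g_{k+1},y_k\rangle\,\|s_k\|}{\|g_{k+1}\|\,\langle y_k,s_k\rangle}.$$
*Then $p_{k+1}$ is a descent direction and $\tan\theta_{k+1}\le(1+\beta_k^2)/2$. For the choice (3.5), we even have $\tan\theta_{k+1}\le|\beta_k|$.*

*Proof.* In the collinear case $\theta_{k+1}=0$ by (3.1). In the other case, drop the indices. If $g,s,y$ are multiplied by positive numbers $\lambda_1,\lambda_2,\lambda_3$, then $\rho$ is multiplied by $\lambda_1^2\lambda_3/\lambda_2$ and $p$ by $\lambda_1\lambda_2/\lambda_3$, while $\beta$ and $\theta$ do not change. So we may assume $\|g\|=\|s\|=\langle y,s\rangle=1$. With $c=\langle g,s\rangle$, (3.2) and (3.3) become
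$$\rho\mu+\beta\nu=-1,\qquad \beta\mu+\nu=-c,\qquad \Delta=\rho-\beta^2>0.$$
The component of $p$ along $-g$ is $D=-\mu-c\nu=\rho\mu^2+2\beta\mu\nu+\nu^2$. Completing the square gives
$$\rho D=(\rho\mu+\beta\nu)^2+\Delta\nu^2=1+\Delta\nu^2\ge2|\nu|\sqrt\Delta .$$
In particular $D\geq1/\rho>0$. The component of $p$ orthogonal to $g$ is $\nu(s-cg)$, so
$$\tan\theta=\frac{|\nu|\sqrt{1-c^2}}{D}\le\frac\rho2\sqrt{\frac{1-c^2}{\Delta}}.$$
For (3.4), $\Delta=1-c^2$, and the right side equals $\rho/2\le(1+\beta^2)/2$. For (3.5), $\Delta=\beta^2=\rho/2$, and it is at most $|\beta|\le(1+\beta^2)/2$. □

The second lemma is Zoutendijk's estimate.

**Lemma 4.2.** *For every $k$, $p_k$ is a descent direction, and*
$$\langle y_k,s_k\rangle\ge(1-b_2)d_k>0,\qquad d_k\ge\frac{1-b_2}{M}\|g_k\|^2\cos^2\theta_k. \tag{4.1}$$

*Proof.* Suppose that $p_k$ is a descent direction and $f(x_k)\le f(x_0)$, as is the case for $k=0$. Let $\varphi(t)=h_k(t\hat s_k)$. Then $\varphi'(0)=-d_k<0$ and $\varphi'(1)=\langle g_{k+1},s_k\rangle\ge-b_2d_k$. By (2.2), $\langle y_k,s_k\rangle=\varphi'(1)-\varphi'(0)$, which gives the first inequality.

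Let $t_0\in(0,1]$ be the first point where $\varphi'=-b_2d_k$. On $[0,t_0]$ the function $\varphi$ decreases, so $t\hat s_k\in S_k$ and $\varphi''(t)\le M\|\hat s_k\|^2$ there. Hence $(1-b_2)d_k\le M\|\hat s_k\|^2$, which by (2.3) is the second inequality.

Finally, $f(x_{k+1})<f(x_k)$ by (2.4), and $p_{k+1}$ is a descent direction by Lemma 4.1. The lemma follows by induction. □

We can now prove global convergence. In [9, Theorem 4.3] it is assumed that
$$\hat\delta\min\{1,\|g_{k+1}\|\}\langle y_k,s_k\rangle\le\Delta_k\le\hat M\langle y_k,s_k\rangle,\qquad\forall\,k, \tag{4.2}$$
for some $\hat\delta,\hat M>0$. We need only the upper bounds in (4.2) and (2.1).

**Theorem 4.3.** *Let $\rho_k$ be given by (3.5), and suppose that $\Delta_k\le\hat M\langle y_k,s_k\rangle$ for all $k$. Then*
$$\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0.$$

*Proof.* By (2.4) and Assumption A, $d_k\to0$. Suppose that $\|g_k\|\ge\delta>0$ for all $k$. Since $\Delta_k=\langle g_{k+1},y_k\rangle^2$, Lemma 4.1, (4.1) and (2.3) give
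$$\tan^2\theta_{k+1}\le\beta_k^2\le\frac{\hat M\|s_k\|^2}{\delta^2(1-b_2)d_k}\le\frac{\hat M\,d_k}{\delta^4(1-b_2)}\,(1+\tan^2\theta_k).$$
Thus $\tan^2\theta_{k+1}\le(1+\tan^2\theta_k)/2$ for large $k$, and $\tan\theta_k$ is bounded. By (4.1), $d_k$ is then bounded away from zero, a contradiction. □

The linear rate comes from Taylor expansions along two segments, on which (2.1) must be available.

**Assumption C:** For every $k$,

1. the segment $[0,\hat s_k]$ lies in $S_k$;
2. there is $v_k$ such that $h_k(v_k)=f^*$ and the segment $[0,v_k]$ lies in $S_k$.

We refer to these parts as C1 and C2. Both hold if each $S_k$ is convex and each $R_{x_k}$ reaches a minimizer of $f$. Both are used in the proof of [9, Theorem 4.5]: C1 in (4.9) and (4.12) of that paper, and C2 in the display preceding its (4.23). Section 5 shows that neither can be omitted from that theorem.

**Theorem 4.4.** *Let each $\rho_k$ be given by either (3.4) or (3.5). If C1 holds, then $\sum_k\|g_k\|^2<\infty$. If C2 holds as well, then*
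$$f(x_k)-f^*\le q^k\big(f(x_0)-f^*\big),\qquad q=1-\frac{b_1(1-b_2)}{\kappa^3}\in(0,1).$$

*Proof.* By (2.2), $y_k=\mathcal T_kH\hat s_k$, where $H=\int_0^1\nabla^2h_k(t\hat s_k)\,\mathrm dt$ is self-adjoint. By C1, $m\,\mathrm{id}\preceq H\preceq M\,\mathrm{id}$. Therefore
$$m\|s_k\|^2\le\langle y_k,s_k\rangle,\qquad\|y_k\|^2\le M\langle y_k,s_k\rangle, \tag{4.3}$$
and $\beta_k^2\le\|y_k\|^2\|s_k\|^2/\langle y_k,s_k\rangle^2\le\kappa$. Lemma 4.1 and $\theta_0=0$ give $\tan\theta_k\le\kappa$, and so $\cos^2\theta_k\ge1/(2\kappa^2)$, for all $k$. By (2.4) and (4.1),
$$f(x_k)-f(x_{k+1})\ge\frac{b_1(1-b_2)}{2M\kappa^2}\|g_k\|^2. \tag{4.4}$$
Summing over $k$ proves the first assertion. Under C2, Taylor's formula gives
$$f^*=h_k(v_k)\ge f(x_k)+\langle g_k,v_k\rangle+\frac m2\|v_k\|^2\ge f(x_k)-\frac{\|g_k\|^2}{2m}.$$
Inserting this in (4.4), we obtain
$$f(x_{k+1})-f^*\le q\big(f(x_k)-f^*\big), \tag{4.5}$$
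which proves the second. □

The last theorem gives the local rate of the iterates, as in [9, Theorem 4.6].

**Theorem 4.5.** *Let each $\rho_k$ be given by either (3.4) or (3.5). Suppose that $x_k$ converges to a point $x^*$ with $f(x^*)=f^*$, and that C1 and C2 hold for all large $k$. Then there is $K$ such that*
$$\operatorname{dist}(x_k,x^*)\le2\sqrt\kappa\,(\sqrt q)^{\,k-K}\operatorname{dist}(x_K,x^*),\qquad\forall\,k\ge K.$$

*Proof.* Since $f\circ R$ is $C^2$, the bounds (2.1) at $v=0$ pass to the limit and hold for $\mathrm D^2(f\circ R_{x^*})(0)$. Since $\mathrm DR_{x^*}(0)=\mathrm{id}$, the map $R_{x^*}$ is a diffeomorphism near $0$, and $\operatorname{dist}(R_{x^*}(v),x^*)=(1+o(1))\|v\|$ as $v\to0$. As $\operatorname{grad}f(x^*)=0$, Taylor's formula gives
$$\frac m4\operatorname{dist}(x_k,x^*)^2\le f(x_k)-f^*\le M\operatorname{dist}(x_k,x^*)^2$$
for large $k$. Inequality (4.5) also holds for large $k$, because it uses only C1 at step $k-1$ and C2 at step $k$. Take $K$ such that both statements hold for $k\ge K$. Then
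$$\frac m4\operatorname{dist}(x_k,x^*)^2\le q^{k-K}\big(f(x_K)-f^*\big)\le Mq^{k-K}\operatorname{dist}(x_K,x^*)^2.\qquad\square$$

**Remark 4.6.** In Theorem 4.5, C1 and C2 are automatic for large $k$ if $\hat s_k\to0$. This is the case when $\hat s_k=R_{x_k}^{-1}(x_{k+1})$, as written in [9, (2.9)], with $R_{x_k}^{-1}$ the local inverse. Indeed, $(x,v)\mapsto(x,R_x(v))$ is a diffeomorphism near $(x^*,0)$, so there are $v_k\to0$ with $R_{x_k}(v_k)=x^*$. Moreover $f\circ R<f(x_0)$ near $(x^*,0)$, so both segments eventually lie in $S_k$.

**Remark 4.7.** For the choice (3.5), it matters that Theorem 4.4 does not assume (4.2). Under C1, (4.3) and the lower bound in (4.2) give $\hat\delta\min\{1,\|g_{k+1}\|\}\le M\|g_{k+1}\|^2$, which keeps the gradients away from zero. So under C1 no infinite run satisfies (4.2).

## 5 Two Examples

In this section, we show that $f(x_k)$ need not tend to $f^*$ if C1 or C2 is omitted. In both examples $\mathcal M$ is Euclidean, $R_x(v)=x+v$, and the algorithm is run with (3.4). All hypotheses listed in [9, Theorem 4.5] hold, including the strong Wolfe condition $|\langle g_{k+1},s_k\rangle|\le b_2d_k$ and $\alpha_k\le1$.

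**Example 5.1** (C1 without C2)**.** Take a smooth $f$ on $\mathbb R$ that equals $x^2$ on $[-2,2]$, equals $(x-10)^2-1$ on $[8,12]$, and exceeds $1$ elsewhere. Let $x_0=1$, $b_1=1/4$ and $b_2=3/4$. Then $f''=2$ on the sublevel set. The steps $\alpha_0=1/4$ and $\alpha_k=1/2$ for $k\ge1$ satisfy the strong Wolfe conditions and give $x_k=2^{-k}$. Thus C1 holds, but $f(x_k)\to0>-1=f^*$.

**Example 5.2** (C2 without C1)**.** In the manner of Powell [7], we first prescribe iterates and gradients in $\mathbb R^2$ and then construct $f$. Let $b_1=10^{-3}$ and $\|g_0\|=1$. At step $k$, move a distance $\|s_k\|=14$ along $p_k$, and choose $g_{k+1}$ such that
$$\langle g_{k+1},s_k\rangle=0,\qquad\langle g_{k+1},g_k\rangle\le0,\qquad\|g_{k+1}\|^2=\|g_k\|^2-2b_1d_k. \tag{5.1}$$
In the normalization of Lemma 4.1 we have $c=0$ and $(\mu,\nu)=(-1,\beta_k)$. With $r_k=\|g_{k+1}\|/\|g_k\|$, this gives
$$\tan\theta_{k+1}=\beta_k=\tan\theta_k+\frac{r_k}{\cos\theta_k},\qquad\|p_{k+1}\|=\frac{14\,r_k}{\cos\theta_k\cos\theta_{k+1}}. \tag{5.2}$$

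We claim that $0.9\le\|g_k\|\le1$ and $\tan\theta_k\ge0.9\cdot1.9^{k-1}$ for all $k\ge1$. If this holds up to $k$, then $\sum_{j=0}^k\cos\theta_j<4$. Hence $\|g_{k+1}\|^2\ge1-112b_1>0.81$, and (5.2) gives $\tan\theta_{k+1}\ge\max\{0.9,\,1.9\tan\theta_k\}$. This proves the claim.

The step $s_{k+1}$ is obtained by turning $s_k$ towards $-g_{k+1}$ through the angle $\pi/2-\theta_{k+1}$. These angles decrease and are less than $\pi/3$. By (5.1), the turns are alternately to the left and to the right. So every $s_k$ makes an angle less than $\pi/3$ with $s_0$, and the points $x_k$ are at least $7$ apart.

The points $z_k=x_k-g_k$ are therefore at least $5$ apart. Take a smooth $f$ that equals $\|x-z_k\|^2/2$ on the disc of radius $2$ about each $z_k$ and exceeds $1$ elsewhere. Then $\nabla f(x_k)=g_k$, the Hessian is the identity on the sublevel set, and C2 holds with $v_k=-g_k$. The strong Wolfe conditions follow from (5.1). Nevertheless, $f(x_k)>0.4$ for all $k$, while $f^*=0$.

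Finally, (5.2) shows that $\alpha_k<1$ for $k\ge1$. Replacing $f$ by $14f$ gives the same iterates with $\alpha_0=1$ and the other step lengths unchanged.
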